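# A Short Proof of the Minimum Cost Subpartition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and nonnegative edge weights, and let $d(X)$ be the weight of the edges leaving $X\subseteq V$. For $S\subseteq V$ and $b\ge 0$, we seek $k$ disjoint nonempty subsets of $S$, each with $d(X)\le b$, whose $d$-values have the least sum. Nagamochi and Kamidoi solved this problem for all $k$ together in $O(mn+n^2\log n)$ time, using extreme vertex sets and dynamic programming on a tree. We give a short proof of their theorem that needs neither. One telescoping sum shows that Nagamochi's minimum degree rule reduces the problem to choosing $k$ disjoint intervals out of at most $2n-1$. The only result used without proof is the time bound for Fibonacci heaps.

## 1. Introduction

Throughout, $G=(V,E)$ is an undirected graph with $n\ge2$ vertices and $m$ edges, and each edge $e$ has a real weight $w(e)\ge 0$. The total weight of an edge set $F$ is written $w(F)$. For disjoint, possibly empty, sets $X,Y\subseteq V$, let $d(X,Y)$ be the weight of the edges joining $X$ to $Y$, and put $d(X)=d(X,V-X)$. We write $[i,j]$ for $\{i,i+1,\dots,j\}$. Adding, subtracting or comparing two reals takes unit time.

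By a *$(k,b)$-subpartition* of $S\subseteq V$ we mean a family of $k$ pairwise disjoint nonempty sets $X\subseteq S$, each satisfying $d(X)\le b$.

**Minimum Subpartition Problem**

**Input:** $G$, a nonempty set $S\subseteq V$, an integer $k\in[1,|S|]$ and a real $b\ge0$.
**Feasible solution:** Any $(k,b)$-subpartition $\mathcal S$ of $S$.
**Goal:** Make $cost(\mathcal S)=\sum_{X\in\mathcal S}d(X)$ as small as possible.

We reprove the main theorem of Nagamochi and Kamidoi [10].

**[Theorem 1]** Given $G$, $S$ and $b$, one can find a minimum cost $(k,b)$-subpartition of $S$, or decide that none exists, for every $k\in[1,|S|]$, deterministically in $O(mn+n^2\log n)$ total time. ◇

The proof in [10] quotes an algorithm from [8] for finding all *extreme sets*, the sets $X$ whose nonempty proper subsets all have larger $d$-value than $X$. The simplest earlier route that we know substitutes Nagamochi's later algorithm [9], and has four steps:

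1. Prove the flat pair theorem, recalled in Section 2, by induction [4, 9].
2. Show that repeated contraction of flat pairs finds all extreme sets [9].
3. Show that optimal solutions may be assumed to consist of extreme sets [10].
4. Store these sets in a binary tree, combine two tables at each node, and bound the total work by another induction [10].

We keep the merging rule of [9] and shorten the argument. Steps 1–3 give way to Lemma 3, which is one count of edges in the input graph. Step 4 gives way to a single recurrence on intervals, which plainly takes linear time for each $k$. The proof uses no extreme sets, submodularity, contracted graphs or trees.

## 2. Preliminaries

Extreme sets go back to Luccio and Sami [7], and to Watanabe and Nakamura [13] in connectivity augmentation. Nagamochi [9] found them by repeatedly deleting a vertex of minimum degree and merging the last two vertices. His flat pair theorem says that a set $X$ separating these two contains a vertex $x$ with $d(\{x\})\le d(X)$. Iwata and Konno [4] recently derived it from an inequality for a wider class of orderings. We use Nagamochi's procedure, but none of these results.

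**a) Minimum degree orderings**

Suppose that $V$ is partitioned into $r$ nonempty *blocks*. Starting with $U=V$, repeatedly remove from $U$ a block $B\subseteq U$ that minimizes $d(B,U-B)$, breaking ties arbitrarily. The order of removal $B_1,\dots,B_r$ is a *minimum degree ordering*.

Put $h_i=d(B_i,\,B_{i+1}\cup\dots\cup B_r)$, so that $h_r=0$. When $B_i$ was chosen, every later block $B_j$ was also available. Hence

$$h_i\ \le\ h_j+d(B_j,\ B_i\cup\dots\cup B_{j-1})\qquad(i<j).\tag{1}$$

**b) A family of intervals**

Store each block as a list of vertices, and begin with $n$ blocks of one vertex each. In one *round*, compute a minimum degree ordering of the current blocks and replace its last two blocks by their concatenation. After $n-1$ rounds a single list remains. Number the vertices $1,\dots,n$ along this list.

Let $\mathcal B$ be the family of all $2n-1$ blocks that ever occur, including $V$. Concatenation keeps each list contiguous, so every member of $\mathcal B$ is an interval $[i,j]$.

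**[Lemma 2]** The numbering, the family $\mathcal B$ and the values $d(B)$, $B\in\mathcal B$, can be computed in $O(mn+n^2\log n)$ time.

**Proof.** An initially empty Fibonacci heap performs up to $n$ insertions, $n$ extractions of a minimum and $m$ key decreases in $O(m+n\log n)$ total time [2].

At the start of a round, label each vertex with its block, compute all values $d(B)$ by one scan of the edges, and insert the blocks into a heap with these keys. Whenever a block is extracted, scan the edges at its vertices. For each such edge $e$ leading to a block still in the heap, decrease the key of that block by $w(e)$. The key of each remaining block $B$ then equals $d(B,U-B)$, as required.

Thus each of the $n-1$ rounds takes $O(m+n\log n)$ time. The initial keys supply $d(B)$ for all $B\neq V$, and $d(V)=0$. ◇

The next lemma carries the proof of Theorem 1. Its statement can also be deduced from [9]. Our argument borrows two devices from the analysis of minimum cut algorithms. We look at the first merge across a given cut, as in [3] for example, and at the positions where the ordering changes sides, as Stoer and Wagner [12] do for maximum adjacency orderings.

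**[Lemma 3]** Every nonempty set $X\subseteq V$ contains a set $B\in\mathcal B$ with $d(B)\le d(X)$.

**Proof.** If $X=V$, take $B=V$. Otherwise $X$ is a union of current blocks at the beginning, but not at the end. Let $B_1,\dots,B_r$ be the ordering in the round in which it ceases to be one. Each $B_i$ lies on one side of the cut $(X,V-X)$, and $B_{r-1}$ and $B_r$ lie on opposite sides.

Let $p_0$ be the first index with $B_{p_0}\subseteq X$. Let $p_1<\dots<p_t$ be the indices $j>p_0$ for which $B_{j-1}$ and $B_j$ lie on opposite sides. Then $p_t=r$, where $t=0$ if $p_0=r$. Put

$$R_0=\bigcup_{i<p_0}B_i,\qquad R_s=\bigcup_{p_{s-1}\le i<p_s}B_i\quad(1\le s\le t).$$

By (1), we have $h_{p_{s-1}}-h_{p_s}\le d(B_{p_s},R_s)$ for $1\le s\le t$. Summing these inequalities and using $h_{p_t}=0$ gives

$$d(B_{p_0})\ =\ d(B_{p_0},R_0)+h_{p_0}\ \le\ \sum_{s=0}^{t}d(B_{p_s},R_s).$$

Every edge counted on the right crosses the cut, since $R_s$ lies on the side opposite to $B_{p_s}$. No edge is counted twice, since an edge in term $s$ has its later end in $B_{p_s}$. As the weights are nonnegative, the sum is at most $d(X)$. Take $B=B_{p_0}$. ◇

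## 3. Algorithm

Let

$$\mathcal A=\{B\in\mathcal B\mid B\subseteq S,\ d(B)\le b\}.$$

Any $k$ disjoint members of $\mathcal A$ form a $(k,b)$-subpartition of $S$. Conversely, take any $(k,b)$-subpartition of $S$ and replace each of its sets by the subset given by Lemma 3. The new sets are nonempty, disjoint and contained in $S$, and no $d$-value has increased. They are therefore $k$ disjoint members of $\mathcal A$ of no greater cost.

It remains to choose $k$ disjoint intervals of least cost from $\mathcal A$. This is textbook weighted interval scheduling [6, Section 6.1] with a counter added. The idea of treating a problem on a tree from left to right appears in Johnson and Niemi [5].

Let $opt(j,k)$ be the least cost of $k$ disjoint members of $\mathcal A$ contained in $[1,j]$, or $+\infty$ if there is no such family. Then $opt(j,0)=0$ for $j\ge0$, and $opt(0,k)=+\infty$ for $k\ge1$. For $j,k\ge1$, vertex $j$ is either unused or the right end of a chosen interval $[i,j]$. In the second case the other intervals lie in $[1,i-1]$. Hence

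$$opt(j,k)=\min\Big\{opt(j-1,k),\ \min_{i:\,[i,j]\in\mathcal A}\big(opt(i-1,k-1)+d([i,j])\big)\Big\},\tag{2}$$

where an empty minimum is $+\infty$.

**Algorithm INTERVALS$(G,S,b)$**

**Input:** $G$, a nonempty set $S\subseteq V$ and a real $b\ge0$.
**Output:** For each $k\in[1,|S|]$, a minimum cost $(k,b)$-subpartition of $S$ or the answer "infeasible".

> Compute $\mathcal B$ and the numbering of $V$ as in Section 2;
> Select the members of $\mathcal A$ and group them by right end;
> **for** $k=1,\dots,|S|$ **do**
> &emsp;Compute $opt(1,k),\dots,opt(n,k)$ by (2), recording a minimizing choice for each;
> &emsp;**if** $opt(n,k)=+\infty$ **then** answer "infeasible"
> &emsp;**else** follow the recorded choices back from $(n,k)$ and output the intervals used
> **end**

The first line takes $O(mn+n^2\log n)$ time by Lemma 2, and the second takes $O(n^2)$. For a fixed $k$, recurrence (2) examines each vertex and each member of $\mathcal A$ once, and every step back lowers $j$. Since $|\mathcal A|\le 2n-1$ and the output sets are disjoint, each pass of the loop takes $O(n)$ time. The proof of Theorem 1 is complete. ◇

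## 4. Applications

Both applications below are due to Nagamochi and Kamidoi [10]. We include the short deductions for completeness.

### 4.1 Minimum $k$-Way Cut

Let $\mu(G,k)$ be the least weight of a *$k$-way cut*, an edge set whose deletion leaves at least $k$ components. Saran and Vazirani [11] approximated it within the factor $2(1-1/k)$ by repeated minimum cut computations. The following time bound for the same factor was obtained in [10].

**[Theorem 4]** In $O(mn+n^2\log n)$ total time one can find, for every $k\in[2,n]$, a $k$-way cut $F_k$ with $w(F_k)\le2(1-1/k)\mu(G,k)$.

**Proof.** Apply Theorem 1 with $S=V$ and $b=w(E)$, so that the bound $b$ excludes no set. Let $\mathcal S=\{X_1,\dots,X_k\}$ be the solution for $k$, with $d(X_k)$ largest. Grouping the components left by a minimum $k$-way cut into $k$ nonempty classes shows that $cost(\mathcal S)\le2\mu(G,k)$.

Let $F_k$ consist of the edges leaving at least one of $X_1,\dots,X_{k-1}$. Its deletion separates these sets from each other and from the rest of $V$, which contains $X_k$. So $F_k$ is a $k$-way cut, and

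$$w(F_k)\le\sum_{i<k}d(X_i)\le\Big(1-\frac1k\Big)cost(\mathcal S)\le2\Big(1-\frac1k\Big)\mu(G,k).$$

Listing $F_k$ takes $O(m+n)$ time for each $k$. ◇

For $k=2$ the factor is $1$. Any proof of Theorem 1 must therefore supply a minimum cut algorithm running in $O(mn+n^2\log n)$ time. In ours, Section 2 does this, and Section 3 adds only interval scheduling.

### 4.2 Graph Strength

The *strength* of $G$, studied by Cunningham [1], is $\sigma(G)=\min_{2\le k\le n}\mu(G,k)/(k-1)$.

**[Theorem 5]** In $O(mn+n^2\log n)$ time one can find an integer $k\in[2,n]$ and a $k$-way cut $F$ with $\sigma(G)\le w(F)/(k-1)\le2\sigma(G)$.

**Proof.** The cuts of Theorem 4 satisfy $\mu(G,k)\le w(F_k)\le2\mu(G,k)$ for every $k$. Choose one that minimizes $w(F_k)/(k-1)$. ◇
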